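# DistillRank: A Sharp Detection Law for Closed-Model Claims against Providers That Skip Upstream Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A reseller of a closed model profits by answering more sessions than it buys. Existing detection guarantees concern a fixed substitute, whereas a reseller may distill, cache, recombine and forward responses as it likes. We determine what one audit can guarantee against all of these strategies. We assume that the provider learns about the model only through upstream calls and that these calls do not suffice to learn it, as measured by a parameter $\eta$. Power is averaged over a prior on the model. Our verifier (dubbed DistillRank) trains a student on the audited transcript and ranks its held-out likelihood among honest replicas. It accuses an honest provider with probability at most $\alpha$. If the provider's purchase is worth a fraction $\rho$ of the audited sessions, its power is at least $\alpha^{\rho}$, up to an error that vanishes as $\eta\to0$ and the number of replicas grows. If the client can pin the deployment, the same law holds at $\rho=1/k$, $k$ an integer, for providers that choose their calls adaptively, given an additional audit workload. The law is sharp: on some unlearnable models no verifier does better. As a consequence, any finite class of distributions whose $n$ samples can be doubled with total-variation error below $1/4$, by a fixed margin, is learnable from $O(n)$ samples to squared Hellinger error $O(1/n)$. The constant $1/4$ cannot be raised.

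## 1 Introduction

Many coding-agent services are resellers. They advertise a closed model and pay its developer for each call that they forward. Users see only the returned text, so a black-box audit must decide whether these calls were made.

CertClaim (Lu et al., 2026) settles one half of this problem. It lists the authorized deployments in a contract, calibrates each of them, and thereby bounds the probability of a false accusation by $\alpha$. Its detection guarantee, however, concerns a fixed substitute that is separated from every deployment in channels chosen beforehand. A provider can choose its substitute after reading the audit. In an exploratory experiment of Lu et al., a student distilled on 8,000 trajectories, combined with probe forwarding, lowered the one-batch detection rate to 2.5%. More channels do not close this gap, since the next substitute can be trained against them too.

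We therefore describe a dishonest provider by what it buys and leave what it does unrestricted. This leads to the following question: *If a provider pays for only a fraction $\rho$ of the audited sessions, with what probability can a single level-$\alpha$ audit be guaranteed to catch it?*

It is not obvious that the answer exceeds $\alpha$. First, a provider need not learn a model to imitate it, because genuine samples can sometimes be turned into a larger, indistinguishable set (Axelrod et al., 2020) (Challenge 1). Second, the provider decides which calls to buy after seeing the audit, and some calls reveal far more than others (Challenge 2).

We show that the answer is $\alpha^{\rho}$ when the purchase leaves the model unlearned. The idea is to distill the service. Processing cannot make a purchase teach more than it contained, so we score a transcript by how well a student trained on it predicts private reference data. This score may fluctuate by far more than a cheating provider loses, so comparing means does not work. We compare quantiles instead, through an entropy inequality that requires no concentration (Challenge 1). Against adaptive purchases, the auditor repeats the provider's own best purchasing strategy, which we obtain as a fixed point (Challenge 2).

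Our contributions are as follows.

1. For audits made of ordinary sessions, we prove the $\alpha^\rho$ law for every $\rho$ against every provider whose purchase is worth at most that fraction of the audit (Theorem 1).
2. We prove it at $\rho=1/k$ for arbitrary adaptive purchases when the client can pin the deployment. Other contracts can inflate the audit budget by an exchange rate, and some such cost is unavoidable (Theorem 2, Proposition 1).
3. We show that no verifier improves the law in general, even one that knows the model (Theorem 3).
4. We find the exact error threshold below which sample amplification implies learning, for arbitrary finite classes (Corollary 1).

## 2 Related Work

### 2.1 Model Auditing against Adaptive Providers

**Tests for a Fixed Alternative.** MET (Gao et al., 2025) and RUT (Zhu et al., 2026) test equality with a reference model, and Cai et al. (2025) document evasions of such tests. IRIS (Zhang et al., 2026) and CertClaim analyze mixed routing, where traffic goes independently to a fixed substitute. Their budgets depend on how far that substitute lies from the claimed model.

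**Empirical Studies of Adaptation.** AgentProv (Wang et al., 2026) and CertClaim evaluate particular attacks, including fine-tuning and partial forwarding. We are not aware of an earlier power guarantee that covers every use of a given upstream budget.

### 2.2 Sample Amplification

Le Cam (1974) and Mammen (1986) studied the information in additional observations. Axelrod et al. (2020) asked when $n$ samples can be turned into a larger set that passes every test, and solved the discrete and Gaussian cases. Axelrod et al. (2024) showed that accurate learning in $\chi^2$ divergence gives amplification, and proved lower bounds for product models and several other families. Bansal et al. (2026) proved lower bounds for structured classes such as parities. These lower bounds exploit the structure of the class, and their amplifiers receive i.i.d. samples. Ours need no such structure and also cover adaptive queries.

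## 3 Revisiting Completeness for Closed-Model Claims

We first fix the setting and then identify two obstacles that any guarantee must respect.

**The Setting.** All sets are finite, and our guarantees do not depend on the sizes of the parameter, request or response sets. The first-party endpoint has a parameter $\theta\in\Theta$. It answers an upstream request $u\in\mathcal U$ with a draw from $P_\theta(\cdot\mid u)$, independently across calls. The conversation history is part of the request.

Following Lu et al., a contract is a set $\mathcal G$ of $m$ deployments, called cells. We assume $\mathcal G\times\mathcal X\subseteq\mathcal U$, where $\mathcal X$ is the set of client requests. The honest service in cell $g$ answers $x\in\mathcal X$ with a draw from $P_\theta(\cdot\mid g,x)$. A verifier is *$(\alpha,\mathcal G)$-certified* if it rejects this service with probability at most $\alpha$, for every $\theta$ and $g$.

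The auditor holds private reference data $Z$, such as held-out first-party transcripts. The case $Z=\theta$ models unlimited calibration. The pair $(\theta,Z)$ has a law $\pi$, which represents public knowledge. Given $\theta$, all later responses are independent of $Z$.

The provider knows $\pi$, the contract and the audit procedure, and has unlimited computing power. It observes $\theta$ only through its upstream calls. The transcript $Y$ of these calls, including any made for distillation, is its *purchase*. Detection probabilities are averaged over $\pi$.

A *strategy* chooses each request using earlier responses and coins that are independent of $(\theta,Z)$. A *session* is one run of a fixed strategy of bounded length, namely the harness on a random task. For $1\le n<K$, let $A_g$ be the transcript of $K$ independent sessions in cell $g$, let $Y_g$ be its first $n$ sessions, and put $\rho=n/K$. We write $\mathrm{BC}(P,P')=\sum_y\sqrt{P(y)P'(y)}$ and $h^2=1-\mathrm{BC}$.

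### 3.1 Impact of a Learnable Model

A provider that has learned the model needs no further calls. To quantify this, let $F_g$ be the expected value of $\mathrm{BC}$ between two laws of the last $K-n$ sessions of $A_g$: their law given $\theta$, and their law given only $Y_g$. The following endpoints make $F_g$ as small as we wish.

**Example 1 (Tag Endpoints).** Let $\theta:[D]\to[D]$ be a uniformly random function. A *tag* is a pair $(c,\theta(c))$ with $c$ uniform on $[D]$. A response is a nonempty list of independent tags, whose length is at most $W$ and independent of $\theta$. For fixed $W$ and $K$, we have $F_g\to0$ as $D\to\infty$ (Lemma 4).

### 3.2 Is It Enough to Count the Upstream Calls?

One might hope that any provider with few calls is detectable once the model is unlearnable. The second part below shows that the contract itself can prevent this.

**Proposition 1 (Two Obstacles).**

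1. (Learning.) For every cell $g$, some provider buys $n$ sessions and is rejected with probability at most $\alpha+\sqrt{1-F_g^2}$ by every certified verifier that audits $K$ sessions.
2. (Arbitrage.) For every $K\ge2$ and $\epsilon>0$, there is a two-cell contract with $F_g\le\epsilon$ in both cells, and a provider that makes one upstream call and answers $K$ requests with exactly the law of an honest service.

In the second part, the provider buys from a cell that reveals much and poses as a cell that reveals little. The same happens within one cell if the audit avoids an informative request that the provider can buy. A guarantee must therefore either measure the purchase in the auditor's own sessions or let the auditor send what the provider can buy. We treat both options.

## 4 Methodology

### 4.1 Preliminaries

**Definition 1 (Student and Score).** A *student* $q$ maps each transcript $X$ to a sub-probability vector $q(\cdot\mid X)$ on the values of $Z$. Its *score* is $Q(X)=\log q(Z\mid X)$. For $X=(u_i,y_i)_i$, the *Bayes student* is
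$$
s(z\mid X)=\frac{\sum_\theta\pi(\theta,z)\prod_iP_\theta(y_i\mid u_i)}{\sum_\theta\pi(\theta)\prod_iP_\theta(y_i\mid u_i)},
$$
with value $0$ if the denominator vanishes. Its score is denoted by $S(X)$.

If a strategy with coins $\omega$ obtains $X$ from the genuine endpoint, then $\Pr(Z=z\mid X,\omega)=s(z\mid X)$. Note that the formula for $s$ does not depend on the strategy.

**Definition 2 (Exchange Rate).** A contract has *exchange rate* $\kappa$ if every cell $g$ has a *converter*: a procedure, independent of $\theta$, that turns at most $\kappa$ requests to the honest service in cell $g$ into one draw from $P_\theta(\cdot\mid u)$, for any given $u\in\mathcal U$. The client can *pin the deployment* if it may send any $u\in\mathcal U$ and every honest service answers it from $P_\theta(\cdot\mid u)$. In that case one converter with $\kappa=1$ serves all cells.

### 4.2 Design Requirements and Overall Pipeline

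Section 3 suggests three requirements. **R1** (Validity): false accusations are controlled in every cell, whether or not the prior is right. **R2** (No free evidence): processing a purchase cannot raise its score appreciably. **R3** (Informative requests): the audit asks for more than the provider has bought. We meet R3 when collecting transcripts, R2 by scoring them with a student, and R1 by ranking the scores.

### 4.3 Collecting the Transcripts

For each cell $g$, the auditor obtains an audited transcript $X_g$ and $R$ independent *replicas* $A_{g,1},\dots,A_{g,R}$ from the first-party endpoint. The reference data and the replicas stay private and do not influence the requests sent to the service.

**Natural Audit.** The auditor runs $K$ ordinary sessions through the service, with no probes. The transcript $X_g$ is the result with every request labeled by $g$. The replicas are copies of $A_g$. The student may be any rule that is invariant under reordering the sessions.

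**Repeated-purchase Audit.** Fix a strategy $\tau$ with $\ell$ upstream calls (the *workload*) and a distribution $\nu$ over deterministic strategies with $n$ upstream calls. Let $A(\nu)$ consist of $k$ independent runs, each with a strategy drawn afresh from $\nu$, followed by an independent run of $\tau$. The auditor obtains $X_g$ by executing $A(\nu)$ on the service through the converter of $g$. All cells share $R$ replicas of $A(\nu)$, and the student is $s$. The service receives at most $m\kappa(kn+\ell)$ requests. With pinning, a single run of $kn+\ell$ requests serves all cells.

### 4.4 Claim Verification via Ranks

**Definition 3 (DistillRank).** For each cell, let
$$
p_g=\frac{1+\#\{i\le R: Q(A_{g,i})\le Q(X_g)\}}{R+1}.
$$
The claim is rejected if and only if $\max_g p_g\le\alpha$.

Thus a service is rejected when, under every authorized explanation, its transcript teaches unusually little.

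## 5 Theoretical Analyses

Proofs are in Appendix B. Throughout, fix $0<\alpha_0<\alpha<1$, assume $j:=\lfloor\alpha(R+1)\rfloor\ge1$, and put
$$
\beta=\Pr\bigl(\mathrm{Bin}(R,\alpha_0)\ge j\bigr).
$$
By Hoeffding's inequality, $\beta\to0$ exponentially fast in $R$. With enough replicas, $\alpha_0$ can therefore be taken arbitrarily close to $\alpha$.

### 5.1 The Detection Law on Ordinary Sessions

**Definition 4 (Worth of a Purchase).** A purchase $Y$ is *worth at most $n$ sessions* if, for every cell $g$ and conditionally on every value of $(\theta,Z)$, the score $S(Y)$ is stochastically dominated by $S(Y_g)$.

With one cell, this holds whenever the provider buys $n$ honest sessions. It may buy some for training and forward others, provided that it decides to forward a session before seeing its task. It may then rewrite every response. With several cells, the definition values the purchase in the least informative one, as Proposition 1(2) suggests.

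**Theorem 1 (Detection on Ordinary Sessions).** DistillRank with the natural audit is $(\alpha,\mathcal G)$-certified. Let
$$
\eta=\max_g\ \mathbb E\sqrt{\frac{s(Z\mid Y_g)}{q(Z\mid A_g)}}.
$$
Every provider whose purchase is worth at most $n$ sessions is rejected with probability at least
$$
\alpha_0^{\,n/K}-m\beta-\frac{4m\sqrt\eta}{\alpha_0}.
$$

The parameter $\eta$ involves honest data only. It is small when the auditor's student, trained on $K$ genuine sessions, predicts $Z$ clearly better than the best student trained on $n$ of them. The auditor need not know $\pi$ to run this test.

For $Z=\theta$ and $q=s$, Bayes' rule gives $\eta=\max_gF_g$, so Proposition 1(1) shows that a hypothesis of this kind is needed. It is also mild. By Lemma 5, it suffices that the Bayes student's squared Hellinger error per session stays well above $1/(K-n)$ with high probability. Even a very accurate student can meet this condition.

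The number of cells affects only the error terms. At $\alpha=0.05$, the limiting power $\alpha^\rho$ is 22% for $\rho=1/2$, 74% for $\rho=1/10$ and 97% for $\rho=1/100$.

### 5.2 The Detection Law against Adaptive Purchases

We now let the provider buy any $n$ calls, in any cells, after seeing any part of the audit. Write $Y^\sigma$ for the transcript of a strategy $\sigma$, and let
$$
\eta^\star=\max_\sigma\ \mathbb E\sqrt{\frac{s(Z\mid Y^\sigma)}{s(Z\mid Y^\sigma,Y^\tau)}}.
$$
Here $\sigma$ ranges over deterministic strategies with $n$ calls, and the workload is run independently given $\theta$. A small $\eta^\star$ means that the workload still reveals something about $Z$ after any $n$ calls.

**Theorem 2 (Detection of Adaptive Purchases).** Suppose that the contract has exchange rate $\kappa$, and let $k\ge2$ be an integer. There is a distribution $\nu$ for which DistillRank with the repeated-purchase audit is $(\alpha,\mathcal G)$-certified and rejects every provider that makes at most $n$ upstream calls with probability at least
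$$
\alpha_0^{\,1/k}-\beta-\frac{4m\sqrt{\eta^\star}}{\alpha_0}.
$$
If the client can pin the deployment, the audit sends $kn+\ell$ requests and $m$ may be replaced by $1$.

One audit works against all providers, and it needs no disguise. A provider that recognizes every request still has to pay in order to answer it. Appendix A gives a weaker guarantee for providers that buy more than half of the calls.

### 5.3 Sharpness of the Law

**Theorem 3 (No Verifier Does Better).** Let $1\le n<K$, $J\ge2$ and $\epsilon>0$. There is a tag endpoint with one cell and one request, and a provider that makes $n$ calls and answers $K$ requests, such that:

1. For $Z=\theta$ and $q=s$, we have $\eta\le\epsilon$, and $\eta^\star\le\epsilon$ for a workload of one call.
2. For every $\theta$ and $\alpha$, every verifier that makes at most $K$ requests and rejects the honest service with probability at most $\alpha$ rejects this provider with probability at most $\alpha^{n/K}+1/J$. This holds even if the verifier knows $\theta$.

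This matches Theorem 1 for every $\rho$. Taking $K=kn+1$ and $n\to\infty$, it also matches Theorem 2 with pinning. In particular, however large the audit is, there are unlearnable models on which a provider buys half of the calls and passes about 78% of all audits at level 5%.

### 5.4 When Amplification Implies Learning

An *$(n,K)$ amplifier with error $\delta$* for a class $\mathcal P$ is a randomized map that turns $n$ samples from any $P\in\mathcal P$ into an output within total variation $\delta$ of $P^{\otimes K}$. Put
$$
\delta^\star(\rho)=\max_{0\le\alpha\le1}(\alpha^\rho-\alpha)=(1-\rho)\,\rho^{\rho/(1-\rho)}.
$$

**Corollary 1 (The Exact Threshold).** Let $\rho=n/K$ and $\gamma>0$. There is a universal constant $C$ for which the following hold.

1. Suppose that a finite class $\mathcal P$ on a finite set has an $(n,K)$ amplifier with error at most $\delta^\star(\rho)-\gamma$. Then some estimator $\widehat P$ uses at most $C\gamma^{-8}K$ samples and, for every $P\in\mathcal P$, satisfies with probability at least $0.9$
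$$
h^2(P,\widehat P)\le \frac{C\log(2/\gamma)}{\gamma K}.
$$
2. For every $N$, some finite class has an $(n,K)$ amplifier with error at most $\delta^\star(\rho)+\gamma$, although no estimator with $N$ samples achieves $h^2\le1/2$ with probability $0.1$ for all of its members.

For doubling, the threshold is $\delta^\star(1/2)=1/4$. At the error $0.1$ used by Axelrod et al. (2024), enlarging a sample by 32% forces learning at the parametric rate. Enlarging it by 31% is possible for classes that cannot be learned from any prescribed number of samples.

## 6 Conclusion

We measured the completeness of an audit against the provider's purchase, in place of its distance from the claimed model. For closed models that the purchase leaves unlearned, the best general guarantee is $\alpha^\rho$. Ordinary sessions attain it against purchases of bounded worth, and an equilibrium audit attains it against adaptive purchases at $\rho=1/k$ when the deployment can be pinned. For contract design, the results give a reason to let clients pin the deployment: a choice left to the provider can become a source of undetectable savings.

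## Appendix A: Further Theoretical Results

The *advantage* of an audit against a provider is its rejection probability against that provider minus its rejection probability against the honest service, both averaged over $\pi$.

**Corollary 2 (Adaptive Providers with Small Savings).** Suppose that the client can pin the deployment, and let $w\ge1$ and $\epsilon>0$. There is an audit that sends at most $n+w$ requests to the service, makes private first-party calls on which these requests may depend, and has advantage at least
$$
\frac{1/4-16\sqrt{\eta^\star}-\epsilon}{\lceil(n+\ell)/w\rceil}
$$
against every provider that makes at most $n$ upstream calls.

For $\ell,w\le n$ and small $\eta^\star$, this advantage has order $w/n$. That order is optimal, since Theorem 3 caps the advantage arbitrarily close to $\delta^\star(n/(n+w))\le w/n$.

## Appendix B: Proofs

### B.1 Auxiliary Lemmas

**Lemma 1 (Processing cannot raise the score).** Let a strategy with coins $\omega$ obtain $Y$ from the genuine endpoint, and let $X$ be a function of $(\omega,Y)$. For every student and every real $a$,
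$$
\Pr\bigl(Q(X)\ge S(Y)+a\bigr)\le e^{-a}.
$$

*Proof.* Given $(\omega,Y)$, the law of $Z$ is $s(\cdot\mid Y)$. The conditional expectation of $q(Z\mid X)/s(Z\mid Y)$ is therefore at most $\sum_zq(z\mid X)\le1$. Apply Markov's inequality. ∎

In our applications, $\omega$ collects the coins of the provider and of the audit, including its tasks. Together these two parties form a strategy whose transcript is the purchase $Y$, and every $X_g$ is a function of $(\omega,Y)$.

**Lemma 2 (Symmetric events).** Let $\xi_1,\dots,\xi_N$ be i.i.d. with law $P$ on a finite set, and let $\zeta$ be finite-valued and independent of them. Let $E$ be an event determined by $(\xi_1,\dots,\xi_N,\zeta)$ that is invariant under permutations of the $\xi_i$ and has $\Pr(E)\ge\alpha_0$. Let $E'$ be determined by $\xi_1,\dots,\xi_r$. For every $\lambda\in(0,1]$,
$$
\Pr(E')\ge\alpha_0^{\,r/N}-\lambda-\frac{\Pr(E\setminus E')}{\alpha_0}\log\frac1\lambda .
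$$

*Proof.* Let $\mu$ be the conditional law given $E$. Let $D_i$ be the Kullback–Leibler divergence of its marginal on $\xi_1,\dots,\xi_i$ from $P^{\otimes i}$, with $D_0=0$. By data processing, $D_N\le\log(1/\Pr(E))\le\log(1/\alpha_0)$.

The $\xi_i$ are exchangeable under $\mu$. With $H_\mu$ denoting entropy,
$$
D_i-D_{i-1}=-H_\mu(\xi_i\mid\xi_1,\dots,\xi_{i-1})-\mathbb E_\mu\log P(\xi_1).
$$
These increments are nondecreasing, because
$$
H_\mu(\xi_{i+1}\mid\xi_1,\dots,\xi_i)\le H_\mu(\xi_{i+1}\mid\xi_2,\dots,\xi_i)=H_\mu(\xi_i\mid\xi_1,\dots,\xi_{i-1}).
$$
Hence $D_r\le(r/N)D_N\le(r/N)\log(1/\alpha_0)$.

Let $f=0$ on $E'$ and $f=\log\lambda$ elsewhere, and put $\chi=\Pr(E\setminus E')\log(1/\lambda)/\alpha_0$. Then $\mathbb E_\mu f\ge-\chi$, and the variational formula for the divergence gives
$$
D_r\ge\mathbb E_\mu f-\log\mathbb E_{P^{\otimes r}}e^f\ge-\chi-\log(\Pr(E')+\lambda).
$$
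Combining the two bounds yields $\Pr(E')+\lambda\ge\alpha_0^{r/N}e^{-\chi}\ge\alpha_0^{r/N}-\chi$. ∎

**Lemma 3 (Transfer of a quantile).** Let $A=(\xi_1,\dots,\xi_N,\zeta)$ be a genuine transcript. Suppose that, given $\theta$, the $\xi_i$ are i.i.d. and $\zeta$ is independent of them, and that $Q(A)$ is symmetric in the $\xi_i$. Let $Y_0=(\xi_1,\dots,\xi_r)$, and suppose that $\mathbb E\,e^{(S(Y_0)-Q(A))/2}\le\eta<\infty$.

Let $t=t(\theta,Z)$ be the smallest number with $\Pr(Q(A)\le t\mid\theta,Z)\ge\alpha_0$. Let $T$ be the $j$-th smallest score among $R$ replicas of $A$.

1. We have $\Pr(T<t)\le\beta$.
2. For every real $a$, there is $\varepsilon(\theta,Z)\ge0$ with $\mathbb E\,\varepsilon\le\eta e^{a/2}$ such that, for all $\lambda\in(0,1]$,
$$
\Pr\bigl(S(Y_0)+a\le t\mid\theta,Z\bigr)\ge\alpha_0^{\,r/N}-\lambda-\frac{\varepsilon(\theta,Z)}{\alpha_0}\log\frac1\lambda .
$$

*Proof.* Given $(\theta,Z)$, the replicas are independent, and each has a score below $t$ with probability less than $\alpha_0$. The event $T<t$ requires at least $j$ such replicas. This proves the first part.

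For the second, put $\varepsilon(\theta,Z)=\Pr(Q(A)<S(Y_0)+a\mid\theta,Z)$. Markov's inequality gives $\mathbb E\,\varepsilon\le\eta e^{a/2}$. Apply Lemma 2 conditionally on $(\theta,Z)$, with $E=\{Q(A)\le t\}$ and $E'=\{S(Y_0)+a\le t\}$. On $E\setminus E'$ we have $Q(A)<S(Y_0)+a$, so this event has conditional probability at most $\varepsilon(\theta,Z)$. ∎

**Lemma 4 (Tags cannot be learned).** In Example 1, let $P$ be the law of a response to a fixed request under $\theta$. Every estimate $\widehat P$ based on $N$ responses satisfies
$$
\mathbb E\,\mathrm{BC}(P,\widehat P)\le\sqrt{NW/D}+D^{-1/2}.
$$

*Proof.* Passing to the first tag of a response can only increase $\mathrm{BC}$. Let $\hat p$ be the law of that tag under $\widehat P$. Then
$$
\mathrm{BC}(P,\widehat P)\le\sum_c\sqrt{\hat p(c,\theta(c))/D}.
$$
At most $NW$ values of $c$ have been seen, and by Cauchy–Schwarz they contribute at most $\sqrt{NW/D}$. For every other $c$, the value $\theta(c)$ is uniform given the data. Write $\hat p(c)$ for the marginal of $c$. By Jensen's inequality and Cauchy–Schwarz, the unseen values contribute at most $\sum_c\sqrt{\hat p(c)}/D\le D^{-1/2}$ in expectation. ∎

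The posterior predictive law of the next response is one such estimate, and further responses can only decrease $\mathrm{BC}$. The bound with $N=n$ therefore applies to $F_g$. For $Z=\theta$ and $q=s$, it applies to $\eta$ and $\eta^\star$ as well.

**Lemma 5 (Prediction error controls $\eta$).** Let $m=1$, $Z=\theta$ and $q=s$. Let $P$ be the law of a session under $\theta$, and let $M_i$ be the posterior predictive law of a session after $i$ sessions. Put $\Lambda=\sum_{i=n}^{K-1}h^2(P,M_i)$. For every $b>0$,
$$
\eta\le e^{-b}+\sqrt{\Pr(\Lambda\le b)}.
$$

*Proof.* Write $\xi_i$ for the sessions. By Bayes' rule, $\eta=\mathbb E\sqrt\Gamma$ with $\Gamma=\prod_{i=n}^{K-1}M_i(\xi_{i+1})/P(\xi_{i+1})$. Also $\mathbb E\,\Gamma\le1$.

The variable $\sqrt\Gamma/\prod_i\mathrm{BC}(P,M_i)$ has mean one, since each factor has conditional mean one given $\theta$ and the earlier sessions. As $\prod_i\mathrm{BC}(P,M_i)\le e^{-\Lambda}$, we obtain $\mathbb E[\sqrt\Gamma;\Lambda>b]\le e^{-b}$. Cauchy–Schwarz bounds $\mathbb E[\sqrt\Gamma;\Lambda\le b]$ by $\sqrt{\Pr(\Lambda\le b)}$. ∎

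### B.2 Proof of Proposition 1

(1) The provider forwards $n$ sessions in cell $g$, draws $\theta'$ from the posterior, and answers the remaining sessions with $P_{\theta'}$. Given $\theta$ and the forwarded sessions, the remaining ones follow the posterior predictive law. We have $\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$, and the right side is concave in $\mathrm{BC}$. The expected total-variation distance from the honest transcript is thus at most $\sqrt{1-F_g^2}$, which bounds the gain in rejection probability.

(2) Take a tag endpoint with one client request, where cell 1 returns one tag and cell 2 returns $K$ tags. For large $D$, Lemma 4 gives $F_1,F_2\le\epsilon$. The provider buys one response in cell 2 and hands out its tags one at a time. This is exactly the honest service in cell 1. ∎

### B.3 Proof of Theorem 1

*Validity.* Suppose that the service is honest in cell $g$. Given $(\theta,Z)$, the transcript $X_g$ and its $R$ replicas are i.i.d. Ties are counted against rejection, so $\Pr(p_g\le\alpha)\le\alpha$. Rejection requires $p_g\le\alpha$.

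*Parameters.* The power bound is trivial if $m\sqrt\eta\ge1$. Otherwise put $a=\frac23\log(1/\eta)$ and $\lambda=m\eta^{2/3}<1$. Using $\lambda^{1/4}\log(1/\lambda)\le4/e$ and $\lambda^{3/4}\le m\sqrt\eta$, we get
$$
me^{-a}+\lambda+\frac{m\eta e^{a/2}}{\alpha_0}\log\frac1\lambda
=2\lambda+\frac{\lambda}{\alpha_0}\log\frac1\lambda
\le\frac{4m\sqrt\eta}{\alpha_0}.\tag{1}
$$

*Power.* Apply Lemma 3 in every cell, with the sessions as the $\xi_i$, $N=K$, $r=n$ and $\zeta$ empty. Write $t_g,T_g,\varepsilon_g$ for the resulting quantities. By Definition 4, the bound of Lemma 3(2) remains true when the purchase $Y$ replaces $Y_g$.

Given $(\theta,Z)$, the events $\{S(Y)+a\le t_g\}$ are nested. Their intersection therefore has the smallest of their probabilities. Bounding $\max_g\varepsilon_g$ by $\sum_g\varepsilon_g$ and averaging over $(\theta,Z)$ gives
$$
\Pr\bigl(S(Y)+a\le t_g\text{ for all }g\bigr)\ge\alpha_0^{\,n/K}-\lambda-\frac{m\eta e^{a/2}}{\alpha_0}\log\frac1\lambda .
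$$
By Lemmas 1 and 3(1), outside an event of probability at most $me^{-a}+m\beta$, every cell has $Q(X_g)<S(Y)+a$ and $t_g\le T_g$. When all these events hold,
$$
Q(X_g)<S(Y)+a\le t_g\le T_g\qquad\text{for all }g.
$$
Then at most $j-1$ replicas of cell $g$ have a score of at most $Q(X_g)$, so $p_g\le j/(R+1)\le\alpha$ for all $g$. Inequality (1) completes the proof. ∎

### B.4 Proof of Theorem 2

Under the honest service in cell $g$, the converter of $g$ makes $X_g$ a copy of $A(\nu)$. Validity follows as in Theorem 1, for every $\nu$. For power, assume $m\sqrt{\eta^\star}<1$ and choose $a$ and $\lambda$ as in (1), with $\eta^\star$ in place of $\eta$.

*Step 1: the equilibrium.* Let $\Sigma$ be the finite set of deterministic strategies with $n$ calls. For a distribution $\nu$ on $\Sigma$, let $T^\nu$ be the $j$-th smallest Bayes score among $R$ replicas of $A(\nu)$. Define
$$
\Phi(\sigma,\nu)=\Pr\bigl(S(Y^\sigma)+a\le T^\nu\bigr),
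$$
where $Y^\sigma$ is independent of the replicas given $\theta$. Extend $\Phi$ linearly to distributions in its first argument.

The score $S$ does not depend on $\nu$, so $\Phi$ is a polynomial in $\nu$. The correspondence that sends $\nu$ to the distributions minimizing $\Phi(\cdot,\nu)$ thus has a closed graph and nonempty convex values. By Kakutani's (1941) theorem, such a correspondence on a simplex has a fixed point. We use this $\nu$, which satisfies
$$
\Phi(\sigma,\nu)\ge\Phi(\nu,\nu)\qquad\text{for all }\sigma\in\Sigma.\tag{2}
$$

*Step 2: the value of the equilibrium.* Write $A(\nu)=(\xi_1,\dots,\xi_k,\zeta)$, where $\zeta$ is the workload. The $\xi_i$ are i.i.d. given $\theta$, and $S$ is symmetric in them. Put $U=(\xi_1,\zeta)$ and $U'=(\xi_2,\dots,\xi_k)$. By Bayes' rule,
$$
\mathbb E\left[\sqrt{\frac{s(Z\mid U)}{s(Z\mid U,U')}}\ \middle|\ U,Z\right]
=\sum_{v}\sqrt{\Pr(U'=v\mid U)\Pr(U'=v\mid U,Z)}\le1 .
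$$
Consequently,
$$
\mathbb E\,e^{(S(\xi_1)-S(A(\nu)))/2}\le\mathbb E\sqrt{\frac{s(Z\mid\xi_1)}{s(Z\mid\xi_1,\zeta)}}\le\eta^\star,
$$
because the middle term is an average over $\sigma\sim\nu$ of the quantity that defines $\eta^\star$.

Lemma 3 therefore applies with $N=k$ and $r=1$. Given $(\theta,Z)$, the transcript of a strategy drawn from $\nu$ has the law of $\xi_1$. The two parts of the lemma yield
$$
\Phi(\nu,\nu)\ge\alpha_0^{\,1/k}-\lambda-\frac{\eta^\star e^{a/2}}{\alpha_0}\log\frac1\lambda-\beta.\tag{3}
$$

*Step 3: an arbitrary provider.* Pad the purchase with unused calls so that it has exactly $n$. Once the coins of the provider and of the audit are fixed, each upstream request is a function of the earlier upstream responses. The purchase $Y$ is thus generated by a mixture of strategies in $\Sigma$, independently of the replicas given $\theta$. By (2),
$$
\Pr\bigl(S(Y)+a\le T^\nu\bigr)\ge\Phi(\nu,\nu).
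$$
By Lemma 1, outside an event of probability at most $me^{-a}$, every cell has $S(X_g)<S(Y)+a$. If both events hold, then $S(X_g)<T^\nu$ for all $g$ and the claim is rejected. Combine (3) with (1). With pinning there is only one audited transcript, so the argument runs with $m=1$. ∎

### B.5 Proof of Theorem 3

*The endpoint.* Each call draws a level $V\in[J]$ with $\Pr(V\le i)=(i/J)^{1/n}$ and returns $K^V$ tags. A session is a single call. Part 1 follows from Lemma 4 with $W=K^J$ and $D$ large.

The largest level among $n$ calls is uniform on $[J]$. The largest level among $K$ calls has distribution function $(i/J)^{1/\rho}$.

*The provider.* It makes its $n$ calls at the start. If the largest level is $1$, it answers arbitrarily. If the largest level is $i+1\ge2$, it holds at least $K^{i+1}$ tags. It then draws $K$ levels from their honest joint law conditioned on their maximum being $i$, and fills the responses with its tags in order, without reuse. This requires at most $K\cdot K^i$ tags, so it never runs out.

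Given $\theta$, the tags are i.i.d. and independent of the levels. The provider's output in this case has exactly the honest law conditioned on the maximum level being $i$.

*Any verifier.* Fix $\theta$. Let $\varphi_i$ be the probability that the verifier rejects $K$ honest responses with maximum level $i$, averaged over its coins and private data. Put $\varphi(v)=\varphi_{\lceil Jv\rceil}$ on $(0,1]$, and let $\psi(v)=\rho^{-1}v^{1/\rho-1}$. The level condition reads $\int_0^1\varphi\psi\le\alpha$. The provider is rejected with probability at most
$$
\frac1J+\frac1J\sum_{i<J}\varphi_i\le\frac1J+\int_0^1\varphi .
$$
If $\alpha=0$, every $\varphi_i$ vanishes. Otherwise let $v_0=\alpha^\rho$, so that $\int_0^{v_0}\psi=\alpha$. Since $\psi$ is increasing and $0\le\varphi\le1$,
$$
\bigl(\varphi(v)-\mathbb 1\{v\le v_0\}\bigr)\bigl(\psi(v)-\psi(v_0)\bigr)\ge0 .
$$
Integrating gives $\psi(v_0)\bigl(\int\varphi-v_0\bigr)\le\int\varphi\psi-\alpha\le0$. Hence $\int\varphi\le\alpha^\rho$. ∎

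### B.6 Proof of Corollary 1

(1) *Step 1: $\eta$ is large under every prior.* Fix a prior on $\mathcal P$. Regard the amplifier as a provider for an endpoint with one cell and one request, and take $Z=\theta$ and $q=s$.

Let $\alpha$ be the larger of $\gamma/2$ and the maximizer in the definition of $\delta^\star$. Then $\alpha^\rho-\alpha\ge\delta^\star-\gamma/2$. A level-$\alpha$ verifier rejects the amplifier with probability at most $\alpha+\delta^\star-\gamma$. Apply Theorem 1, let $R\to\infty$, and then let $\alpha_0\uparrow\alpha$. We obtain $4\sqrt\eta/\alpha\ge\gamma/2$, so
$$
\eta\ge\eta_0:=\gamma^4/256.
$$

*Step 2: a weak learner.* Put $b=\log(2/\eta_0)$. Lemma 5 gives $\Pr(\Lambda\le b)\ge\eta_0^2/4$. On this event, convexity of $h^2$ shows that the average $\overline M$ of $M_n,\dots,M_{K-1}$ satisfies
$$
h^2(P,\overline M)\le\frac b{K-n}\le\frac b{\gamma K},
$$
where we used $\gamma\le\delta^\star\le1-\rho$.

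Thus, under every prior, some estimator with $K$ samples reaches this accuracy with probability at least $\eta_0^2/4$. Deterministic estimators produce only finitely many vectors of success probabilities. By von Neumann's minimax theorem, one randomized estimator succeeds with that probability for every $P\in\mathcal P$.

*Step 3: boosting.* Run this estimator on $N_0=\lceil12/\eta_0^2\rceil$ independent samples of size $K$. With probability at least $1-e^{-3}>0.95$, one of the outputs $P_1,\dots,P_{N_0}$ succeeds.

We use the following result of Birgé (2006). Given distributions $P_1,\dots,P_{N_0}$ and $K$ fresh samples from any $P$, some estimator satisfies
$$
\mathbb E\,h^2(P,\widehat P)\le C_0\Bigl(\min_ih^2(P,P_i)+\frac{\log(N_0+1)}K\Bigr),
$$
with $C_0$ universal. By Markov's inequality, twenty times this bound holds with probability at least $0.95$. The claim follows, since $N_0=O(\gamma^{-8})$ and both $b$ and $\log(N_0+1)$ are $O(\log(2/\gamma))$.

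(2) Take the class and the provider of Theorem 3, with $1/J\le\gamma$. Total variation is the largest difference between the power and the level of a test. It is therefore at most $\delta^\star+1/J$ for every $\theta$. For large $D$, Lemma 4 gives $\mathbb E\,\mathrm{BC}(P,\widehat P)<0.05$ for every estimator with $N$ samples. Hence $\Pr(h^2\le1/2)<0.1$ on average over the class. ∎

### B.7 Proof of Corollary 2

We may assume that the stated bound is positive. Take the audit of Theorem 2 with pinning, $k=2$ and $\alpha=1/4$. For $\alpha_0$ close to $\alpha$ and $R$ large, its advantage against every provider with $n$ calls is at least $\Delta=1/4-16\sqrt{\eta^\star}-\epsilon$. It sends $2n+\ell$ requests.

Let $\Pi$ be a provider that answers up to $n+w$ requests with at most $n$ calls, and put $N=\lceil(n+\ell)/w\rceil$. Stack $N$ layers, with layer $N$ on top. Layer $i$ accepts up to $n+iw$ requests. It gives the first $n+w$ to a fresh copy of $\Pi$, and it sends the calls of that copy and all its remaining requests to the layer below. It therefore issues at most $n+(i-1)w$ requests. The whole stack answers $2n+\ell$ requests with at most $n$ genuine calls.

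Let $H_i$ be the rejection probability when the audit runs on the top $i$ layers, placed directly on the genuine endpoint. Then $H_N-H_0\ge\Delta$.

Consider an auditor that draws $i$ uniformly from $\{0,\dots,N-1\}$ and simulates the audit together with the top $i$ layers. It sends the first $n+w$ resulting calls to the service and makes the others privately. Given $i$, it rejects the honest service with probability $H_i$ and rejects $\Pi$ with probability $H_{i+1}$. Its advantage is thus at least $\Delta/N$.

The number of private calls is bounded independently of $\Pi$. With this bound there are finitely many deterministic audits that use pinned requests, and finitely many deterministic providers. The advantage is bilinear in their mixtures, so the minimax theorem gives one audit that achieves $\Delta/N$ against all providers. ∎

## Appendix C: Discussions on the Closest Prior Work

**Certified Model-Claim Verification.** Contracts, calibration in each cell and the maximum over cell-wise $p$-values come from Lu et al. (2026). Their detection condition assumes that the served responses are separated from every cell. Ours replaces this by conditions on the honest model and on the purchase, so it covers substitutes designed against the audit.

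**Sample Amplification.** Theorem 1 with one cell and $Z=\theta$ is a lower bound for the game of Axelrod et al. (2020). Its general form also bears on their question about verifiers that hold only samples. Like the method of Axelrod et al. (2024), our argument exhibits a decision problem in which the additional samples help. They showed that adding a single sample and learning are not comparable in general. Corollary 1 shows that a general implication does hold for amplification by a constant factor, and locates its threshold.

**Borrowed Tools.** Training on synthetic data and testing on real data is an evaluation method of Esteban et al. (2017), and the Monte Carlo rank test goes back to Dwass (1957). Lemma 1 is the competitive optimality of the true code length (Barron, 1985). The bound on $D_r$ in Lemma 2 is a form of Han's (1978) inequality. The maxima in Theorem 3 are Lehmann (1953) alternatives, and Corollary 2 uses the standard hybrid argument of cryptography. The new steps are the transfer of quantiles without concentration, the equilibrium audit and the matching tag construction.

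## Appendix D: Potential Limitations and Future Directions

Firstly, the results concern closed models. A provider that holds the weights needs no upstream calls, so we say nothing about quantized versions of open models. The audit must also be larger than the purchase, including the distillation data. A provider that recognizes the audit and pays for all of it can still cheat on other traffic.

Secondly, validity holds for every model, but power is averaged over a prior and requires a small $\eta$ or $\eta^\star$. We have not measured these quantities on real services. The audit of Theorem 2 depends on the prior and on a fixed point, and we give no efficient way to compute it.

Thirdly, the law is a worst case. The extremal endpoint has responses of very uneven length, and we charge per call. Particular models, or billing per token, may allow higher power.

Finally, for adaptive purchases we prove the exact law only at $\rho=1/k$ with pinning. For other fractions we have the bound obtained by rounding $\rho$ up to such a value, and Corollary 2. Whether $\alpha^\rho$ is attainable for all $\rho$ in that model remains open.
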